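\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\keq}{k_{\mathrm{eq}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{The Aliased Equilibrium Outlasts the Bootstrap Horizon:\\[6pt]
       \large A Location Law Beyond Gaussian Disturbances and TD(0)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An actor-critic learner that sees only part of the state can settle far from
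the best policy it is able to represent. For a sampled linear-quadratic
problem, G\"ozel recently located this resting point in closed form, assuming
a Gaussian disturbance and a critic that looks one step ahead. The
non-Gaussian case was left as a conjecture, and the asymptotics of looking
further ahead as an open problem.

We answer both questions in the limit of a small sampling period $h$. For
every stationary, mean-square continuous, centred disturbance with a finite
fourth moment and more than two values, and for every trace parameter
$\lambda<1$, the expected update has exactly one high-gain zero. One algebraic
equation locates it. At fixed power the disturbance enters that equation only
through its kurtosis, monotonically and with saturation, as conjectured.

Looking further ahead helps less than the earlier numerical evidence
suggested. In the original model the high-gain equilibrium survives every
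fixed lookahead time. It disappears only when $1-\lambda$ falls to an explicit
constant times $h^{3/2}$, and it does so in a fold. Before the fold a low-gain
and a high-gain attractor coexist, so the outcome of the averaged learning
dynamics depends on where they start.
\end{abstract}

\section{Introduction}\label{sec:intro}

A critic that is fitted to incomplete observations gives biased advice, and an
actor that takes the advice stops in the wrong place. Most theory bounds the
size of this error. In one model the stopping place itself is known.

In that model, due to \citet{gozel2026}, an agent samples one coordinate every
$h$ units of time and applies linear feedback with gain $k$, while a hidden
disturbance pushes the coordinate around. The best gain is of order one. The
expected actor-critic update vanishes at a gain close to $\chi/h$. The main
theorem of that paper (its Theorem~1) solves the limiting equilibrium
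condition and finds
\begin{equation}\label{eq:old}
  \sigma=\frac{(2-\chi)\bigl(\sqrt{4+\chi^2}-\chi\bigr)}{2\chi},
\end{equation}
where $\sigma$ is the exploration variance divided by the disturbance
variance. Following that paper, we call such a formula a \emph{location law}.

The law \eqref{eq:old} has two restrictions. The first is that the disturbance
is Gaussian. Simulations in the same paper show that \eqref{eq:old} fails
otherwise, and its Conjecture~1 proposes that the gain grows and saturates
with the variance of the squared disturbance, while ignoring odd moments. The
second is that the critic is TD(0). For $\lambda$-returns, a numerical scan at
$h=0.05$ found one equilibrium that slides back towards the optimum once the
lookahead reaches a few correlation times of the disturbance. Appendix~D of
that paper leaves the asymptotics of this transition open.

We remove both restrictions. As $h\to0$ the conjecture turns out to be right.
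The sliding picture does not survive the same limit.

\paragraph{Why kurtosis matters, and why lookahead is not enough.}
At high gain the observation is a scaled copy of the disturbance plus a fast
jitter caused by exploration. Over a few samples the copy is frozen and only
the jitter relaxes. The curvature that the critic reports is the variance of
the squared observation divided by the rate at which that variance relaxes.
The frozen copy adds its own fourth moment to the numerator and nothing
comparable to the denominator. This is how kurtosis enters.

A long lookahead makes the bias small. But the true cost is nearly flat at
high gain, so the force that opposes the bias is small too. In relative terms
it has one part of order $1/k$, from the dynamics, and one of order $kh$, from
the cost of exploring. Their sum falls to order $\sqrt h$. Any bias larger
than that is enough to hold the learner at high gain.

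\paragraph{Contributions.}
\begin{itemize}\itemsep3pt
  \item \emph{An exact update without Gaussianity} (\S\ref{sec:mechanism}).
    At every $h$ and $\lambda$, the critic acts on the actor through a single
    scalar factor.
  \item \emph{A location law for general disturbances and every $\lambda<1$}
    (\S\ref{sec:law}). Theorem~\ref{thm:law} contains \eqref{eq:old} as a
    special case. It counts the zeros of the exact update at small positive
    $h$, over all gains from order one to order $1/h$.
  \item \emph{The conjecture, and its boundary case} (\S\ref{sec:scope}).
    Conjecture~1 of \citet{gozel2026} holds in the limit $h\to0$. For
    telegraph noise the gain has a different order, $h^{-2/3}$.
  \item \emph{The transition in $\lambda$} (\S\ref{sec:lambda}). The
    high-gain equilibrium persists at every fixed lookahead time. It ends in a
    fold at $1-\lambda\sim\mathrm{const}\cdot h^{3/2}$, and we compute the
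    constant.
\end{itemize}

Like \eqref{eq:old}, these results are about the expected update at small $h$.
We prove nothing about the stochastic iterates. Section~\ref{sec:limitations}
lists the remaining restrictions, and all proofs are in the appendices.

\section{Setting: a sampled integrator with a hidden disturbance}
\label{sec:model}

\subsection{Environment}

The agent observes and controls a scalar $v$ that obeys
\begin{equation}\label{eq:gle}
  \dot v_t=\zeta_t+u_t-\int_0^\infty K(\tau)\,v_{t-\tau}\,\dd\tau .
\end{equation}
The memory kernel $K$ is any integrable real function. The disturbance $\zeta$
is strictly stationary and mean-square continuous, with $\E\zeta_0=0$ and
$0<\E\zeta_0^4<\infty$. These assumptions hold throughout. By uniform
integrability, $\zeta$ is also continuous in $L^4$. We do not assume that it
is Markov, mixing or ergodic. Its autocovariance is $C(\tau)$.

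We call the case $K(\tau)=ce^{-\gamma\tau}$, with $c,\gamma>0$ and $\zeta$ an
Ornstein--Uhlenbeck (OU) process of rate $\gamma$, the \emph{original model}.
It is the two-dimensional system of \citet{gozel2026}, whose hidden coordinate
is $z=\zeta-K*v$. The multi-component and exogenous ($K=0$) versions in that
paper are also instances of \eqref{eq:gle}.

\subsection{Learning algorithm}

The learner is that of \citet{gozel2026}. It sees $v_n=v(nh)$ and holds the
control $u_n=-kv_n+\eta_n$ on $[nh,(n+1)h)$. The $\eta_n$ are independent
$\mathcal N(0,s_e)$ variables, independent of $\zeta$. The stage cost is
$c_n=h(qv_n^2+ru_n^2)$ and the discount factor is $\beta=e^{-\rho h}$. The
constants $s_e,q,r,\rho$ are positive and do not depend on $h$.

For $V$ in the span of $1,v,v^2$, put
$\delta_n=c_n+\beta V(v_{n+1})-V(v_n)$. Given $\lambda\in[0,1]$, write
$b=\beta\lambda$. The critic is the LSTD($\lambda$) fixed point
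\citep{sutton1988,boyan2002}, and the actor uses generalized advantage
estimation \citep{schulman2016}. In the stationary loop this means
\begin{equation}\label{eq:learner}
  \sum_{j\ge0}b^j\,\E[v_0^i\,\delta_j]=0\quad(i=0,1,2),
  \qquad
  \hat g(k)=-\frac1{s_e}\sum_{j\ge0}b^j\,\E[\eta_0v_0\,\delta_j].
\end{equation}
The averaged dynamics are $\dot k=-\hat g(k)$. A zero of $\hat g$ is
\emph{attracting} if $\hat g$ crosses from negative to positive there, and
\emph{repelling} if it crosses the other way.

\paragraph{Notation.}
We choose units in which $C(0)=r=1$, which multiplies $\hat g$ by a positive
constant. To restore units, read $\zeta/\sqrt{C(0)}$ for $\zeta$ and $q/r$ for
$q$. The exploration variance becomes $\sigma=s_e/C(0)$. We write
\[
  \kappa=kh,\qquad a=1-\kappa,\qquad \xi=\frac{\sigma\kappa}{2-\kappa},
  \qquad p=\frac{\Var(\zeta_0^2)}{2},\qquad \ell=\frac{1-\lambda}{h}.
\]
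The kurtosis of the disturbance is $2p+1$, so $p=1$ in the Gaussian case. We
call $\ell$ the \emph{bootstrap rate}. Its inverse is the \emph{lookahead
time}, the mean physical time before the $\lambda$-return hands over to the
critic. Finally,
\[
  S(\tau)=\begin{pmatrix}
    C(\tau)&\E[\zeta_0\zeta_\tau^2]\\
    \E[\zeta_0^2\zeta_\tau]&\Cov(\zeta_0^2,\zeta_\tau^2)\end{pmatrix}.
\]
We call $\zeta$ \emph{nondegenerate} if the law of $\zeta_0$ is not carried by
two points. Equivalently, $\det S(0)>0$.

\section{The aliased critic as a single factor}\label{sec:mechanism}

\subsection{The loop at high gain}

The natural variable is $Y=kv$. By linearity $Y=U+W$, where $U$ is the
response to the disturbance and $W_n=\sum_{j\ge1}g_j\eta_{n-j}$ is the
response to exploration. Put
\[
  x_j=\E[Y_0Y_j],\qquad \phi_n=(Y_n,\;Y_n^2-x_0)^{\top},\qquad
  \Sigma_j=\E[\phi_0\phi_j^{\top}].
\]
To count zeros we need estimates on derivatives. We get them from Cauchy's
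inequalities, by allowing complex gains in the region
\[
  \mathcal D_B=\{\kappa\in\mathbb C:\ |\kappa|<B(1-|1-\kappa|)\}.
\]
Any interval $(0,\bar\kappa]$ with $\bar\kappa<2$ lies in $\mathcal D_B$ for
large $B$. Moments are always taken without complex conjugation.

\begin{lemma}[Copy plus jitter]\label{lem:loop}
Fix $B\ge4$. There is $k_1$ such that, for $\kappa\in\mathcal D_B$ and
$|k|\ge k_1$, the loop has a unique solution that is bounded in $L^4$ on the
whole time axis. It is causal, stationary under shifts by $h$, and holomorphic
in $\kappa$. As $|k|\to\infty$, uniformly in $\kappa\in\mathcal D_B$ and
$j\ge0$,
\begin{gather}
  \sup_n\|U_n-\zeta_{nh}\|_4\to0,\label{eq:copy}\\
  \sum_{i\ge1}|g_i-\kappa a^{i-1}|=O(1/|k|),\qquad
  \sup_{i\ge1}|g_i-\kappa a^{i-1}|=O(h),\label{eq:impulse}\\
  \Sigma_j=S(jh)+\diag\bigl(\xi a^j,\;4\xi a^jC(jh)+2\xi^2a^{2j}\bigr)+o(1).
  \label{eq:moments}
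\end{gather}
\end{lemma}

So $\xi$ is the variance of the jitter relative to that of the copy. At
deployment $W=0$, and \eqref{eq:copy} shows that the cost rate tends to
$rC(0)$ whenever $k\to\infty$ with $\kappa\le\bar\kappa$. This is the cost law
of \citet{gozel2026}. It prices every diverging equilibrium found below.

\subsection{The actor's expected update}

Put $\omega_j=\beta b^{j-1}$ for $j\ge1$, and let $e_2=(0,1)^{\top}$.

\begin{proposition}[Expected update, exact at every $h$ and $\lambda$]
\label{prop:update}
For real gains as in Lemma~\ref{lem:loop}, the critic is unique and
\begin{equation}\label{eq:G}
  \hat g(k)=\frac{2hx_0}{k}\,G,\qquad G=1-Q\,I\,T,
\end{equation}
where $Q=1+q/k^2$ and
\[
  T=\sum_{j\ge1}\omega_j\,g_j\,\frac{x_j}{x_0},\qquad
  I=e_2^{\top}(\Sigma_0-P)^{-1}\Sigma_0e_2,\qquad
  P=(1-\lambda)\sum_{j\ge1}\omega_j\Sigma_j .
\]
\end{proposition}

Only second moments enter $T$. The critic, and with it every higher moment,
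enters through the \emph{inflation factor} $I$. At $\lambda=1$ we have $I=1$.

\section{Fixed points of the expected update: the general law}\label{sec:law}

We can now say where the learner stops.

\begin{theorem}[Location law]\label{thm:law}
Let $\zeta$ be nondegenerate and fix $\lambda\in[0,1)$. The equation
\begin{equation}\label{eq:law}
  \xi^2\,\frac{1-\lambda a}{\kappa}+\frac{\xi(\xi+p)}{1+\xi}
  =p\,\frac{1-\lambda a^2}{\kappa},
  \qquad a=1-\kappa,\quad \xi=\frac{\sigma\kappa}{2-\kappa},
\end{equation}
has exactly one root $\kappa=\chi(\sigma,p,\lambda)$ in $(0,2)$. For every
$\bar\kappa\in(\chi,2)$ there are $k_0,h_0>0$ such that, for $h<h_0$, the
update $\hat g$ has exactly one zero $\keq$ in $[k_0,\bar\kappa/h]$. This zero
is simple and attracting, and
\[
  \keq h\to\chi(\sigma,p,\lambda)\qquad(h\to0).
\]
\end{theorem}

The proof is in Appendix~\ref{app:law}. Its main point is that $\Sigma_0-P$
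becomes diagonal in the limit, even when the disturbance is skewed. The frozen
copy contributes equally to $\Sigma_0$ and $P$, and so it cancels.

For TD(0), equation \eqref{eq:law} has the rational parametrization
\begin{equation}\label{eq:param}
  \chi=\frac{(1+\xi)(p-\xi^2)}{\xi(p+\xi)},\qquad
  \sigma=\frac{\xi(2-\chi)}{\chi}.
\end{equation}
At $p=1$ the first relation is $\xi^2+\chi\xi=1$, and the second then gives
\eqref{eq:old}.

The dependence on $\lambda$ is limited. Equation \eqref{eq:law} is affine in
$\lambda$, and its root lies between the roots at $\lambda=0$ and $\lambda=1$.
Both are positive. The default instance of \citet{gozel2026} has $\sigma=0.3$
and $p=1$, and there the two roots are $1.290$ and $5/4$. No fixed $\lambda<1$
lowers the limiting gain by more than about three percent.

\section{What the distribution controls}\label{sec:scope}

\subsection{Kurtosis and nothing else}

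\begin{corollary}[The non-Gaussian conjecture]\label{cor:conj}
For nondegenerate $\zeta$ and fixed $\lambda<1$, the limit of $\keq h$ depends
on the environment only through $C(0)$ and $\Var(\zeta_0^2)$. It is strictly
decreasing in $\sigma$ and strictly increasing in $p$. It tends to $0$ as
$p\to0$. As $p\to\infty$ it tends to the unique root $\chi_\infty\in(0,2)$ of
\[
  \frac{\sigma\kappa^2}{2-\kappa+\sigma\kappa}=1-\lambda(1-\kappa)^2 .
\]
\end{corollary}

At $\lambda=0$ this proves Conjecture~1 of \citet{gozel2026} in the limit
$h\to0$. The experiments there could not separate the variance of $\zeta^2$
from its correlation time. The corollary shows that only the variance remains
in the limit. At $\sigma=0.3$ and $\lambda=0$ the saturation level is
$\chi_\infty=5/3$. Table~\ref{tab:five} compares the law with those
experiments.

\begin{table}[ht]
  \centering\small
  \caption{The limit at $\sigma=0.3$ and $\lambda=0$, against the values of
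  $\keq h$ simulated at $h=0.05$ by \citet[Table~1]{gozel2026}. The first row
  is covered by Theorem~\ref{thm:telegraph}.}
  \label{tab:five}
  \begin{tabular}{lccc}
    \toprule
    disturbance & $p$ & limit of $\keq h$ & simulated\\
    \midrule
    telegraph & 0 & 0 & 0.438\\
    OU & 1 & 1.290 & 1.231\\
    difference of squared OU processes & 4 & 1.477 & 1.456\\
    squared OU, centred or symmetrised & 7 & 1.531 & 1.494\\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{A different exponent for telegraph noise}

When $\zeta^2$ is constant, $p=0$ and \eqref{eq:law} has no root. The gain
still diverges, but more slowly.

\begin{theorem}[Telegraph noise]\label{thm:telegraph}
Let $K=0$, and let $\zeta$ be the symmetric two-state Markov process with
$C(\tau)=e^{-\gamma|\tau|}$, $\gamma>0$. Fix $\lambda\in[0,1)$ and
$\bar\kappa\in(0,2)$. There is $k_0$ such that, for small $h$, the update has
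a zero in $[k_0,\bar\kappa/h]$, and every such zero satisfies
\[
  k=\Bigl(\frac{4\gamma}{3\sigma^2}\Bigr)^{1/3}h^{-2/3}\,(1+o(1)).
\]
\end{theorem}

Here the squared copy fluctuates only during the short transients that follow
a switch. The ratio of $3.4$ between the last and first simulated values in
Table~\ref{tab:five} is therefore tied to $h=0.05$. It grows like $h^{-1/3}$.

\section{The bootstrap horizon}\label{sec:lambda}

At fixed $\lambda$ the lookahead time $h/(1-\lambda)$ shrinks with $h$. A
fairer test of lookahead keeps that time fixed, or lets it grow.

\subsection{No fixed lookahead time removes the equilibrium}

\begin{theorem}[Fixed lookahead time]\label{thm:horizon}
Fix $\ell\in(0,\infty)$ and let $\lambda=1-\ell h$. Suppose that
$\E[\zeta_0\zeta_\tau^2]=0$ for all real $\tau$, and that
\[
  p_\ell=\frac{\ell}{2}\int_0^\infty e^{-(\ell+\rho)\tau}
  \Cov(\zeta_0^2,\zeta_\tau^2)\,\dd\tau>0 .
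\]
Then the conclusions of Theorem~\ref{thm:law} hold with \eqref{eq:law}
replaced by
\begin{equation}\label{eq:lawell}
  \xi^2+\frac{\xi(\xi+p)}{1+\xi}=p_\ell\,(2-\kappa).
\end{equation}
\end{theorem}

Every Gaussian disturbance meets both hypotheses, because then
$\Cov(\zeta_0^2,\zeta_\tau^2)=2C(\tau)^2$. In that case \eqref{eq:lawell}
reads
\[
  \sigma=\frac{(2-\chi)\bigl(\sqrt{1+4p_\ell(2-\chi)}-1\bigr)}{2\chi}.
\]
In the original model $p_\ell=\ell/(\ell+\rho+2\gamma)$. However many
correlation times the learner looks ahead, an attracting gain of order $1/h$
is present once $h$ is small.

The default instance has $\gamma=1$, $c=0.3$ and $\rho=h=0.05$. At
$\lambda=0.9$ and $0.95$ the formula gives gains $21.3$ and $19.0$. The exact
values reported by \citet{gozel2026} are $20.55$ and $17.67$.

\subsection{The fold}

To remove the equilibrium, the bootstrap rate must tend to zero with $h$. Two
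constants decide how fast. Suppose $C(\tau)=1-\bar\gamma\tau+o(\tau)$ as
$\tau\downarrow0$, with $0\le\bar\gamma<\infty$, and put
\begin{equation}\label{eq:constants}
  \Lambda=\rho+\frac{\bar\gamma}{2}
    +\int_0^\infty e^{-\rho\tau}K(\tau)C(\tau)\,\dd\tau,
  \qquad
  \tau_*=\int_0^\infty e^{-\rho\tau}\bigl(S(0)^{-1}S(\tau)\bigr)_{22}\,\dd\tau .
\end{equation}
The matrix entry in $\tau_*$ is the coefficient of $\zeta_0^2$ in the
least-squares regression of $\zeta_\tau^2$ on $1,\zeta_0,\zeta_0^2$. For a
Gaussian disturbance it equals $C(\tau)^2$.

\begin{theorem}[Critical bootstrap rate]\label{thm:fold}
Let $\zeta$ be nondegenerate, with $\bar\gamma$ as above, $\Lambda>0$ and
$\tau_*>0$. Fix $\bar\kappa\in(0,2)$. There are $k_0,\ell_0,h_0>0$ such that
for each $h<h_0$ there is $\ell_c\in(0,\ell_0)$ with the following property.
On $[k_0,\bar\kappa/h]$ the update $\hat g$
\begin{enumerate}\itemsep1pt
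  \item[(i)] is positive if $0\le\ell<\ell_c$;
  \item[(ii)] has exactly one zero $k_c$, which is double, if $\ell=\ell_c$;
  \item[(iii)] has exactly two zeros $k_-<k_+$ if $\ell_c<\ell\le\ell_0$. Both
    are simple, $k_-$ is repelling and $k_+$ is attracting.
\end{enumerate}
As $h\to0$, with $\lambda_c=1-\ell_ch$,
\begin{equation}\label{eq:critical}
  1-\lambda_c\sim\frac{\sqrt{\sigma\Lambda}}{\tau_*}\,h^{3/2},
  \qquad
  k_c\sim2\sqrt{\frac{\Lambda}{\sigma h}} .
\end{equation}
If $\ell\to0$ and $\ell/\sqrt h\to\infty$, then
$k_-\sim\Lambda/(\tau_*\ell)$ and $k_+\sim4\tau_*\ell/(\sigma h)$.
\end{theorem}

The proof (Appendix~\ref{app:fold}) rests on one expansion. As $k\to\infty$,
$\kappa\to0$ and $\ell\to0$, at any relative rates,
\begin{equation}\label{eq:expansion}
  G=\frac{\sigma\kappa}{4}+\frac{\Lambda}{k}-\tau_*\ell
    +o\bigl(|\kappa|+|k|^{-1}+|\ell|\bigr).
\end{equation}
The first two terms are the restoring force of \S\ref{sec:intro}, and the
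third is the bias. The restoring force has minimum $\sqrt{\sigma\Lambda h}$
over $k$. The fold occurs when the bias reaches that minimum.

In the original model $\Lambda=\rho+\gamma/2+c/(\rho+2\gamma)$ and
$\tau_*=1/(\rho+2\gamma)$. For the default parameters this gives
$1-\lambda_c\sim0.937\,h^{3/2}$.

\paragraph{Odd moments return.}
Unlike $\chi$, the threshold can depend on skewness. Let $w$ be a
unit-variance OU process of rate $\gamma/2$, and let $\zeta=(w^2-1)/\sqrt2$.
Then $\E[\zeta_\tau^2\mid\zeta_0]$ is a quadratic with leading coefficient
$e^{-2\gamma\tau}$, so $\tau_*=1/(\rho+2\gamma)$. Now multiply the whole path
by one independent fair sign. This changes neither $C$ nor the process
$\zeta^2$, but it makes $S$ diagonal. The Hermite expansion of $\zeta^2$ gives
$\Cov(\zeta_0^2,\zeta_\tau^2)=8e^{-\gamma\tau}+6e^{-2\gamma\tau}$. Hence
$\tau_*$ increases to $\frac{4/7}{\rho+\gamma}+\frac{3/7}{\rho+2\gamma}$.

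\subsection{One attractor or two}

In the original model we can also treat the gains below $k_0$.

\begin{proposition}[Bounded gains]\label{prop:low}
Consider the original model, with $h$ small.
\begin{enumerate}\itemsep1pt
  \item[(a)] Fix $\lambda<1$. If $\rho^2<4q$, the zero $\keq$ of
    Theorem~\ref{thm:law} is the only one in $(0,\bar\kappa/h]$, and the
    averaged dynamics converge to it from every gain in that interval. If
    $\rho^2>4q$, there are at least two further zeros, at bounded gains.
  \item[(b)] With $k_0,\ell_0$ as in Theorem~\ref{thm:fold}, there is an
    attracting zero in $(0,k_0)$ for every $\ell\in[0,\ell_0]$. For
    $\ell_c<\ell\le\ell_0$ it coexists with $k_+$.
\end{enumerate}
\end{proposition}

Part (a) identifies a condition on the discount that the sign statement in
Proposition~2 of \citet{gozel2026} needs. The default instance satisfies it.

Part (b) separates avoiding the trap from leaving it. A lookahead time of
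order one keeps a low-gain learner at low gain. A learner that starts at a
gain of order $1/h$ needs a lookahead time of order $h^{-1/2}$ to get back.

\section{Limitations}\label{sec:limitations}

The theorems are asymptotic, and we give no value for $h_0$. This matters most
for the two fractional powers of $h$. At $h=0.05$ the leading term of
Theorem~\ref{thm:telegraph} gives $\kappa=0.90$, about twice the simulated
value. At the same $h$, the leading term of \eqref{eq:critical} gives
$\lambda_c=0.990$. \citet{gozel2026} finds a steep transition near $0.985$,
but no fold. We do not contradict that scan. We show that a fold must appear
for all sufficiently small $h$. We ran no new simulations.

We do not study gains with $\kappa\to2$. For a general kernel we do not study
gains below $k_0$, where the loop can be unstable. Theorem~\ref{thm:horizon}
assumes that third-order correlations vanish, although Theorem~\ref{thm:fold}
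covers skewed disturbances at small $\ell$. Finally, noise in the iterates may
move a learner between the two attractors, and the averaged dynamics do not
say how often.

\section{Related work}\label{sec:related}

The closest work is \citet{gozel2026}, and we know of no later sharpening of
its location law. The model, the scaling $\kappa=kh$, the reading of the bias
as inflated curvature and the cost law all come from that paper. So do the
idea that $\Var(\zeta^2)$ governs the non-Gaussian case and the reduction of
the Gaussian $\lambda$-update to geometric sums of lag moments.

Aliased value estimates were studied by \citet{singh1994}. \citet{loch1998}
found experimentally that eligibility traces help in learning memoryless
policies. \citet{allen2024} use the dependence of the TD fixed point on
$\lambda$ to detect partial observability. Upper bounds on the bias caused by
truncated returns or by aliasing appear in \citet{baxter2001},
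\citet{cayci2024} and \citet{lambrechts2025}. A small bias need not mean a
small displacement when the objective is flat, and Theorem~\ref{thm:fold}
gives the exact threshold in one such case.

Holding the trace decay fixed in physical time goes back at least to
\citet{doya2000}. \citet{tallec2019} show that value-based methods can
degenerate as the time step shrinks. A saddle-node bifurcation in a different
model of learning with coarse information is described in \citet{coarse2026}.

\section{Conclusion}\label{sec:conclusion}

The location law extends to non-Gaussian disturbances and to every
$\lambda<1$, and it needs only one more statistic of the environment, the
kurtosis. The equilibrium it describes is also harder to remove than it first
appeared. At high sampling rates, a fixed lookahead time can keep the averaged
dynamics out of the trap but cannot get them out of it. That requires
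$1-\lambda$ to be of order $h^{3/2}$ or smaller. How long the stochastic
iterates remain trapped is open.

\appendix

\section{Proofs for Section~\ref{sec:mechanism}}\label{app:mechanism}

A bar denotes an interval average, $\bar f_n=h^{-1}\int_{nh}^{(n+1)h}f$. On
$\mathcal D_B$ we have $|a|<1$, $|\kappa|<2$ and $|\xi|\le\sigma B$. In
particular $h\le2/|k|$. Since $\sum_{i\ge1}i^mx^{i-1}\le m!/(1-x)^{m+1}$ for
$0\le x<1$,
\begin{equation}\label{eq:weights}
  \sum_{i\ge1}\kappa a^{i-1}=1,\qquad
  \sum_{i\ge1}|\kappa a^{i-1}|\,(ih)^m\le m!\,B^{m+1}|k|^{-m}
  \quad(m=0,1,2).
\end{equation}
So these weights form an approximate identity. If $\varepsilon$ is bounded and
$\varepsilon(0+)=0$, then $\sum_i|\kappa a^{i-1}\varepsilon(ih)|\to0$ as
$|k|\to\infty$, uniformly on $\mathcal D_B$.

\subsection{Proof of Lemma~\ref{lem:loop}}

The unique bounded solution of $\dot Y=k(f-Y_n)$ on the intervals
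$[nh,(n+1)h)$ is $Y=Lf$, where
\[
  (Lf)(nh)=\sum_{i\ge1}\kappa a^{i-1}\bar f_{n-i},\qquad
  (Lf)(nh+s)=(1-ks)(Lf)(nh)+k\int_{nh}^{nh+s}f\quad(0\le s\le h).
\]
The number $1-ks$ lies on the segment from $1$ to $a$, so $|1-ks|\le1$. Hence
$L$ has norm at most $B+2$ on bounded $L^4$-valued functions. For
deterministic $f$ and $|f|_1=h^{-1}\int|f|$, the same formulas give
\begin{equation}\label{eq:L1}
  \sum_n|(Lf)(nh)|\le B|f|_1,\qquad
  \sup_n|(Lf)(nh)|\le|\kappa|\,|f|_1,\qquad |Lf|_1\le(B+2)|f|_1 .
\end{equation}

Regard $\eta$ as a step function. The loop equation is
\begin{equation}\label{eq:neumann}
  Y=L(\zeta+\eta)-k^{-1}L(K*Y).
\end{equation}
For $|k|\ge2(B+2)\|K\|_{L^1}$ it is solved uniquely by a Neumann series, in
either norm. Each term is causal, commutes with shifts by $h$ and is
holomorphic in $\kappa$. So is the sum. The parts $U$ and $W$ are independent,
centred and bounded in $L^4$, and $U=L\zeta+O(1/|k|)$. Now \eqref{eq:copy}
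follows from \eqref{eq:weights} and the $L^4$ continuity of $\zeta$.

Let $\Gamma^0=L\mathbf 1_{[0,h)}$, and let $\Gamma$ solve
$\Gamma=\Gamma^0-k^{-1}L(K*\Gamma)$. Then $|\Gamma|_1=O(1)$,
$g_j=\Gamma(jh)$ and $\Gamma^0(jh)=\kappa a^{j-1}$. Therefore
\begin{equation}\label{eq:gdiff}
  g_j-\kappa a^{j-1}=-k^{-1}\bigl(L(K*\Gamma)\bigr)(jh),
\end{equation}
and \eqref{eq:L1} gives \eqref{eq:impulse}. In particular
$g_1=\kappa(1+O(1/|k|))$, and we take $k_1$ large enough that $g_1\ne0$.

By \eqref{eq:impulse}, uniformly in $j$,
\[
  s_j:=\E[W_0W_j]=\sigma\sum_{i\ge1}g_ig_{i+j}=\xi a^j+O(h).
\]
Let $\Sigma_j^U$ be defined like $\Sigma_j$, with $U$ in place of $Y$. Since
$W$ is centred Gaussian and independent of the centred process $U$, expanding
$Y=U+W$ gives
\begin{equation}\label{eq:split}
  \Sigma_j=\Sigma_j^U+\diag\bigl(s_j,\;4s_j\E[U_0U_j]+2s_j^2\bigr).
\end{equation}
By \eqref{eq:copy} and H\"older's inequality, $\Sigma_j^U=S(jh)+o(1)$
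uniformly in $j$. This proves \eqref{eq:moments}. \qed

\subsection{Proof of Proposition~\ref{prop:update}}

Write $V(v_n)=h(\theta_0+\theta^{\top}\phi_n)$ and
$c_n=h(QY_n^2-2Y_n\eta_n+\eta_n^2)$. The equation with $i=0$ in
\eqref{eq:learner} determines $\theta_0$ from $\theta$, because $\beta<1$. The
variable $\eta_j$ is independent of $(Y_0,Y_j)$ for $j\ge0$, so the other two
equations become
\[
  \sum_{j\ge0}b^j\bigl(Q\Sigma_je_2+\beta\Sigma_{j+1}\theta
  -\Sigma_j\theta\bigr)=0 .
\]
With $N=\sum_{j\ge1}\omega_j\Sigma_j$, so that $P=(1-\lambda)N$, this is
$(\Sigma_0-P)\theta=Q(\Sigma_0+\lambda N)e_2$.

The variable $Y_0$ has a density, because $g_1\neq0$. So $\Sigma_0$ is
positive definite. By Cauchy--Schwarz,
$y^{\top}\Sigma_jy\le y^{\top}\Sigma_0y$ for real $y$, and the weights
$(1-\lambda)\omega_j$ sum to at most $\beta$. Thus $\Sigma_0-P$ has positive
definite symmetric part, and $\theta$ is unique. The vector
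$w=\lambda Qe_2+(1-\lambda)\theta$ satisfies $(\Sigma_0-P)w=Q\Sigma_0e_2$, so
$w_2=QI$.

For the actor, regroup the sum as
\[
  \sum_{j\ge0}b^j\delta_j=c_0-V(v_0)
  +\sum_{j\ge1}\omega_j\bigl(\lambda c_j+(1-\lambda)V(v_j)\bigr).
\]
Multiply by $\eta_0Y_0$ and take expectations. The first two terms give
$-2h\sigma x_0$. For $j\ge1$, the variable $Y_j$ is $g_j\eta_0$ plus a
remainder which, jointly with $Y_0$, is independent of $\eta_0$. Hence
\[
  \E[\eta_0Y_0Y_j^2]=2\sigma g_jx_j,\qquad
  \E[\eta_0Y_0Y_j]=\sigma g_j\E Y_0=0 .
\]
Constants, and terms containing $\eta_j$, contribute nothing. The coefficient
of $Y_j^2$ in the $j$th bracket is $hw_2$. Since $v_0=Y_0/k$, we get
$\hat g=(2h/k)\bigl(x_0-w_2\sum_j\omega_jg_jx_j\bigr)$. \qed

\medskip
For complex parameters we define $G$ by \eqref{eq:G}. It is holomorphic
wherever $|b|<1$ and neither $x_0$ nor $\det(\Sigma_0-P)$ vanishes.

\section{Proofs of the location laws}\label{app:law}

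Write $\pi_j=(1-\lambda)\omega_j$ and $M=\Sigma_0-P$. By \emph{the corner} we
mean the limit $|k|\to\infty$, $\kappa\to0$, with no relation between the two
rates. There $h=\kappa/k$ is both $o(|\kappa|)$ and $o(1/|k|)$.

\subsection{Proof of Theorems~\ref{thm:law} and~\ref{thm:horizon}}

We treat the two together. For Theorem~\ref{thm:law}, put
$\lambda_0=\lambda$, $\tilde p=p$ and $\Omega=S(0)$. For
Theorem~\ref{thm:horizon}, put $\lambda_0=1$, $\tilde p=p_\ell$ and
$\Omega=\ell\int_0^\infty e^{-(\ell+\rho)\tau}S(\tau)\,\dd\tau$. Since $S$ is
bounded and continuous, $\sum_j\pi_jS(jh)\to\Omega$ as $h\to0$ in both cases.
In both, $S(0)-\Omega$ is diagonal with nonnegative entries, and
$\Omega_{22}=2\tilde p>0$. Define
\[
  A_1=\frac{\kappa}{1-\lambda_0a},\qquad A_2=\frac{\kappa}{1-\lambda_0a^2},
  \qquad
  H(\kappa)=\frac{\xi^2}{A_1}+\frac{\xi(\xi+p)}{1+\xi}-\frac{\tilde p}{A_2}.
\]
The equation $H=0$ is \eqref{eq:law} in the first case and \eqref{eq:lawell}
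in the second.

\paragraph{Step 1: the limiting equation.}
On $(0,2)$ we have $\xi'>0$. The first term of $H$ equals
$\sigma\xi(1-\lambda_0+\lambda_0\kappa)/(2-\kappa)$, which is increasing. The
second has derivative $(\xi^2+2\xi+p)/(1+\xi)^2>0$ in $\xi$. Also
$1/A_2=\lambda_0(2-\kappa)+(1-\lambda_0)/\kappa$ is decreasing. So $H'>0$.
Moreover $H<0$ near $0$, and $H\to\infty$ as $\kappa\to2$. Hence $H$ has
exactly one root $\chi$, and it is simple.

\paragraph{Step 2: gains of order $1/h$.}
Fix $0<\kappa_0<\chi<\bar\kappa<2$, and choose $B$ with
$(0,\bar\kappa]\subset\mathcal D_B$. Let $h\to0$. Lemma~\ref{lem:loop} and
dominated convergence in $j$ give, locally uniformly on $\mathcal D_B$,
\begin{align*}
  M&\to S(0)-\Omega+\diag\bigl(\xi A_1,\;4\xi A_1+2\xi^2(2-\kappa)A_2\bigr),\\
  (\Sigma_0)_{22}&\to2(p+2\xi+\xi^2),\qquad x_0\to1+\xi,\qquad
  x_0T\to A_1+\xi aA_2 .
\end{align*}
The limit of $M$ is diagonal, with positive entries for real $\kappa$. So, on
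a complex neighbourhood of $[\kappa_0,\bar\kappa]$, we have
$I\to(p+2\xi+\xi^2)/\Delta$ uniformly, where
\[
  \Delta=p-\tilde p+2\xi A_1+\xi^2(2-\kappa)A_2 .
\]
Since $Q\to1$, the limit $G_\infty$ of $G$ satisfies
\begin{align*}
  (1+\xi)\Delta\,G_\infty
  &=(1+\xi)\Delta-(A_1+\xi aA_2)(p+2\xi+\xi^2)\\
  &=\xi^2\bigl[A_1+(\kappa+\xi)A_2\bigr]-p(A_1+\xi aA_2)+(p-\tilde p)(1+\xi)\\
  &=(1+\xi)\xi^2A_2+\xi(\xi+p)A_1A_2-(1+\xi)(pA_1-p+\tilde p).
\end{align*}
The last line uses the identity $A_1=A_2(a+A_1)$. Either $\tilde p=p$ or
$A_1=1$, so $pA_1-p+\tilde p=\tilde pA_1$. Therefore
\begin{equation}\label{eq:Ginf}
  G_\infty=\frac{A_1A_2}{\Delta}\,H .
\end{equation}
The prefactor is positive on $(0,2)$. The convergence is uniform on a complex
neighbourhood, so the derivatives in $\kappa$ converge too. For small $h$,
then, $G$ has exactly one zero in $[\kappa_0,\bar\kappa]$. Its derivative
there is positive, and the zero tends to $\chi$.

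It remains to show that $G<0$ for real gains far enough into the corner, that
is, whenever $k\ge k_0$ and $\kappa\le\kappa_0$ for suitable $k_0$ and
$\kappa_0$. Step~2 with this $\kappa_0$ then completes the proof.

\paragraph{Step 3: the corner at fixed $\ell$.}
Here $\xi\to0$, so $\Sigma_0\to S(0)$ and $P\to\Omega$. Both limits are
diagonal, and $|\Omega_{ii}|\le S(0)_{ii}\,\ell/(\ell+\rho)$. Hence
$I\to p/(p-p_\ell)>1$. We also have $\omega_j=1+O(jh)$ and
$x_j/x_0=C(jh)+o(1)$. By \eqref{eq:impulse} and \eqref{eq:weights}, $T\to1$.
So $G\to-p_\ell/(p-p_\ell)<0$.

\paragraph{Step 4: the corner at fixed $\lambda$.}
Now $M\to0$, and we need its leading term. Integrating the loop over one
interval gives
\[
  U_{n+1}-U_n=\kappa\bigl(\bar\zeta_n-U_n+O(1/k)\bigr),\qquad
  W_{n+1}-W_n=\kappa\bigl(\eta_n-W_n+O(1/k)\bigr),
\]
with errors in $L^4$. By \eqref{eq:copy} the first bracket is $o(1)$ in $L^4$.
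Since $s_0\to0$, the second is $\eta_n+o(1)$ in $L^2$. So, uniformly in
$j\ge1$,
\[
  \|U_j-U_0\|_4=o(j\kappa),\qquad
  s_0-s_j=\tfrac12\E(W_j-W_0)^2=\tfrac12\sigma j\kappa^2+o(j^2\kappa^2).
\]
Every entry of $\Sigma_0^U-\Sigma_j^U$ is quadratic in the increment. Indeed,
by stationarity the diagonal entries are $\frac12\E(U_j-U_0)^2$ and
$\frac12\E(U_j^2-U_0^2)^2$, while
\[
  \E[U_0^3-U_0U_j^2]=\tfrac13\,\E\bigl[(U_j-U_0)^2(U_0+2U_j)\bigr],
\]
and likewise with $0$ and $j$ exchanged. Thus
$\Sigma_0^U-\Sigma_j^U=o(j^2\kappa^2)$, and \eqref{eq:split} gives
\[
  \Sigma_0-\Sigma_j=\sigma j\kappa^2\diag(\tfrac12,2)+o(j^2\kappa^2).
\]
Now $M=(1-\sum_j\pi_j)\Sigma_0+\sum_j\pi_j(\Sigma_0-\Sigma_j)$. Here
$1-\sum_j\pi_j\sim\rho h/(1-\lambda)$, $\sum_jj\pi_j\to1/(1-\lambda)$, and
$\sum_jj^2\pi_j$ is bounded. Hence
\[
  (1-\lambda)M=\rho h\,S(0)+\sigma\kappa^2\diag(\tfrac12,2)+o(h+\kappa^2).
\]
By Cramer's rule,
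\[
  I\det M=M_{11}(\Sigma_0)_{22}-M_{21}(\Sigma_0)_{12}
  =\frac{\rho h\det S(0)+\sigma p\kappa^2}{1-\lambda}+o(h+\kappa^2).
\]
By nondegeneracy this is at least a positive constant times $h+\kappa^2$. The
symmetric part of $M$ is positive definite, so
$0<\det M=O((h+\kappa^2)^2)$. Finally $T/\kappa\to1/(1-\lambda)$, by
\eqref{eq:impulse} and dominated convergence. So $IT$ is at least a positive
constant times
\[
  \frac{\kappa}{h+\kappa^2}=\frac1{k^{-1}+\kappa}\to\infty ,
\]
and $G\to-\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:conj}}

The first claim is Theorem~\ref{thm:law}. At fixed $\kappa$, $H$ is strictly
increasing in $\xi$ and hence in $\sigma$, so $\chi$ decreases in $\sigma$.
Next,
\[
  \frac Hp=\frac1p\Bigl(\frac{\xi^2}{A_1}+\frac{\xi^2}{1+\xi}\Bigr)+H_\infty,
  \qquad H_\infty=\frac{\xi}{1+\xi}-\frac1{A_2}.
\]
This is strictly decreasing in $p$, so $\chi$ increases in $p$. It tends to
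$+\infty$ as $p\to0$, so $\chi\to0$. As $p\to\infty$ it tends to $H_\infty$,
which increases strictly from $-\infty$ at $\kappa=0$ to $(1+\lambda)/2$ at
$\kappa=2$. So $\chi$ tends to the root of $H_\infty$, which is
$\chi_\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:telegraph}}

The derivation of \eqref{eq:Ginf} also applies with $p=\tilde p=0$. Then
$H>0$, so for small $h$ we have $G>0$ on any fixed $[\kappa_0,\bar\kappa]$. It
remains to treat the corner, with real $\kappa<1$.

Since $K=0$, we have $g_j=\kappa a^{j-1}$ and $s_j=\xi a^j$ exactly. Also
$U_0$ is the average of $\zeta_{-\tau}$ under the probability density
$ka^{\lfloor\tau/h\rfloor}$ on $\tau\ge0$. Let $\tau_1,\dots,\tau_4$ be
independent with this density, and let $\tau_{(i)}$ be their order statistics.
Switches in disjoint intervals are independent, so
\[
  \Var(U_0^2)=\E\,e^{-\gamma(\tau_{(2)}-\tau_{(1)}+\tau_{(4)}-\tau_{(3)})}
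  -\E\,e^{-\gamma(|\tau_1-\tau_2|+|\tau_3-\tau_4|)} .
\]
The $k\tau_i$ tend in law to standard exponentials and have bounded second
moments. For standard exponentials the two spacings have means $1/3$ and $1$,
and each absolute difference has mean $1$. Expanding to first order,
\[
  \Var(U_0^2)=\frac{2\gamma}{3k}+o(1/k).
\]

By Jensen's inequality, $\E(\bar\zeta_n-U_n)^2=O(1/k)$. As $|U_n|\le1$, both
$\E(U_j-U_0)^2$ and $\E(U_j^2-U_0^2)^2$ are $O(j^2\kappa^2/k)$. Put
$m=\E U_0^2$ and $f_j=(\Sigma_j)_{22}$. By \eqref{eq:split},
\begin{align*}
  f_0&=\Var(U_0^2)+4m\xi+2\xi^2=O(k^{-1}+\kappa),\\
  f_0-f_j&=4m\xi(1-a^j)+2\xi^2(1-a^{2j})+O(j^2\kappa^2/k),
\end{align*}
and $x_0-x_j=O(j^2\kappa^2)$. With $A_1=\kappa/(1-\lambda a)$, which is of
order $\kappa$, we have $1-\sum_j\pi_j=O(h)$ and
\begin{gather*}
  \sum_j\pi_j(1-a^j)=A_1(1+O(h)),\qquad
  \sum_j\pi_j(1-a^{2j})=2A_1(1+O(\kappa)),\\
  T=A_1\bigl(1+O(h+\kappa^2)\bigr).
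\end{gather*}
By sign symmetry every $\Sigma_j$ is diagonal, so $I=f_0/M_{22}$ with
$M_{22}>0$. Therefore
\begin{align*}
  \frac{M_{22}}{A_1}\,G=\frac{M_{22}}{A_1}-Qf_0\frac{T}{A_1}
  &=(4m\xi+4\xi^2)-f_0+o(\kappa^2+k^{-1})\\
  &=\frac{\sigma^2\kappa^2}{2}-\frac{2\gamma}{3k}+o(\kappa^2+k^{-1}).
\end{align*}
Choose $k_0$ and $\kappa_0$ so that the error is at most half of
$\sigma^2\kappa^2/2+2\gamma/(3k)$. For small $h$, $G$ is then negative at
$k_0$ and positive at $\kappa_0/h$, so it has a zero between them. At any such
zero $\kappa^2$ and $1/k$ are comparable, so $k$ is of order $h^{-2/3}$. The
zero therefore tends to the corner, and $k^3\sim4\gamma/(3\sigma^2h^2)$. \qed

\section{Proof of the fold theorem}\label{app:fold}

\subsection{The expansion \eqref{eq:expansion}}

We prove \eqref{eq:expansion} for $\kappa\in\mathcal D_4$ in the corner and
complex $\ell\to0$. For $|\ell|\le\rho/2$, the weights
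$\omega_j=e^{-\rho jh}(1-\ell h)^{j-1}$ satisfy
\begin{equation}\label{eq:omega}
  |\omega_j|\le e^{-\rho jh/2},\qquad \omega_j=1+O(jh),\qquad
  |\omega_j-e^{-\rho jh}|\le|\ell|\,jh\,e^{-\rho jh/2}.
\end{equation}

\paragraph{Step 1: the inflation factor.}
By \eqref{eq:moments} and \eqref{eq:omega}, $\Sigma_0\to S(0)$ and
$h\sum_j\omega_j\Sigma_j\to\int_0^\infty e^{-\rho\tau}S(\tau)\,\dd\tau$. The
matrix $P$ is $\ell$ times the last sum. Since $S(0)$ is invertible,
\begin{equation}\label{eq:Iexp}
  I=1+e_2^{\top}(\Sigma_0-P)^{-1}Pe_2=1+\tau_*\ell+o(|\ell|).
\end{equation}

To expand $T$, put $d_j=x_0-x_j$ and write $T=T_1-T_2+T_3$, where
\[
  T_1=\sum_{j\ge1}\kappa a^{j-1}\omega_j,\quad
  T_2=\frac1{x_0}\sum_{j\ge1}\kappa a^{j-1}\omega_jd_j,\quad
  T_3=\sum_{j\ge1}(g_j-\kappa a^{j-1})\,\omega_j\frac{x_j}{x_0}.
\]

\paragraph{Step 2: discounting.}
We have $1-b=h(\rho+\ell+O(h))$ and $h=o(1/|k|)$. So
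\[
  T_1=\frac{\beta}{b+(1-b)/\kappa}=1-\frac\rho k+o(1/|k|).
\]

\paragraph{Step 3: decorrelation.}
Let $U^0=L\zeta$ and $d_j^0=\frac12\E(U^0_j-U^0_0)^2$. Since $L$ commutes with
shifts by $h$,
\[
  \|U_j^0-U_0^0\|_2\le B\,\|\zeta_{jh}-\zeta_0\|_2=O(\sqrt{jh}).
\]
As $U=U^0+O(1/|k|)$, it follows that $d_j^0=O(jh)$ and
\[
  d_j=d_j^0+\xi(1-a^j)+O\bigl(h+|k|^{-1}\sqrt{jh}+|k|^{-2}\bigr).
\]
By \eqref{eq:weights}, the error term contributes $o(1/|k|)$ to $T_2$. By
\eqref{eq:weights} and \eqref{eq:omega}, replacing $\omega_j$ by $1$ in the
two main terms changes $T_2$ by $O(|k|^{-2}+|\kappa|/|k|)$. The exploration
term gives
\[
  \sum_{j\ge1}\kappa a^{j-1}\xi(1-a^j)=\frac{\xi}{2-\kappa}
  =\frac{\sigma\kappa}4+o(|\kappa|).
\]

For the disturbance term, put $\bar C(m)=\E[\bar\zeta_0\bar\zeta_m]$ and
$\mu_m=\kappa a^{|m|}/(2-\kappa)$ for $m\in\mathbb Z$. Then
\[
  d_j^0=\sum_m\mu_m\bigl(\bar C(m)-\bar C(m+j)\bigr).
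\]
The hypothesis on $C$ gives a bounded nondecreasing function $\varepsilon$,
with $\varepsilon(0+)=0$, such that
\[
  \bigl|\bar C(m)-1+\bar\gamma|m|h\bigr|
  \le\bar\gamma h+(|m|+1)h\,\varepsilon\bigl((|m|+1)h\bigr).
\]
By \eqref{eq:weights}, the weights $|\kappa a^{j-1}\mu_m|$ have bounded mass,
and under them $(j+|m|+1)h$ has second moment $O(|k|^{-2})$. By
Cauchy--Schwarz the remainders therefore contribute $O(h)+o(1/|k|)$. Summing
geometric series,
\[
  \sum_m\mu_m\bigl(|m+j|-|m|\bigr)=j-\frac{2a(1-a^j)}{1-a^2}.
\]
Hence
\[
  \sum_{j\ge1}\kappa a^{j-1}d_j^0
  =\frac{\bar\gamma h}{\kappa}\Bigl(1-\frac{2a}{(2-\kappa)^2}\Bigr)+o(1/|k|)
  =\frac{\bar\gamma}{2k}+o(1/|k|).
\]
Since $x_0\to1$, we conclude that
$T_2=\sigma\kappa/4+\bar\gamma/(2k)+o(|\kappa|+1/|k|)$.

\paragraph{Step 4: the memory kernel.}
The function $F(\tau)=e^{-\rho\tau}C(\tau)$ is bounded and uniformly
continuous on $[0,\infty)$, and $\omega_jx_j/x_0=F(jh)+o(1)$ uniformly in $j$.
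Let $f=K*\Gamma$. It is supported on $[0,\infty)$, and $|f|_1=O(1)$. By
\eqref{eq:impulse}, \eqref{eq:gdiff} and \eqref{eq:weights},
\[
  -kT_3=\sum_{n\ge0}\bar f_n\sum_{i\ge1}\kappa a^{i-1}F((n+i)h)+o(1)
  =\frac1h\int_0^\infty fF+o(1).
\]
We may replace $\Gamma$ by $\Gamma^0$ in $f$, because
$|\Gamma-\Gamma^0|_1=O(1/|k|)$. The function $\Gamma^0$ interpolates the
values $0,\kappa,\kappa a,\dots$ linearly. So $h^{-1}\int\Gamma^0=1$,
$|\Gamma^0|_1=O(1)$ and $h^{-1}\int s|\Gamma^0(s)|\,\dd s=O(1/|k|)$. It
follows that
\[
  -kT_3=\int_0^\infty K(\tau)\,\frac1h\int_0^\infty\Gamma^0(s)F(\tau+s)\,
  \dd s\,\dd\tau+o(1)=\int_0^\infty KF+o(1).
\]

Steps 2 to 4 give $T=1-\sigma\kappa/4-\Lambda/k+o(|\kappa|+1/|k|)$. Together
with \eqref{eq:Iexp} and $Q=1+O(|k|^{-2})$, this proves \eqref{eq:expansion}.

\subsection{Counting the zeros}

Put $\Phi=\sigma kh/4+\Lambda/k$ and $R=G-\Phi+\tau_*\ell$. Let a dot denote
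the derivative in $\log k$ at fixed $h$ and $\ell$, so that $\ddot\Phi=\Phi$.
For real $\kappa\in(0,1]$, the disc of radius $\kappa/2$ about $\kappa$ lies
in $\mathcal D_4$. Apply Cauchy's inequalities to $R$ on this disc, and on the
disc of radius $\kappa+1/k+\ell$ about a real $\ell\ge0$. By
\eqref{eq:expansion} there are $k_0$, $\kappa_0\le\bar\kappa$ and $\ell_0$
such that
\begin{equation}\label{eq:cauchy}
  |R|,\ |\ddot R|\le\tfrac14(\Phi+\tau_*\ell),\qquad
  |\partial_\ell R|\le\tfrac12\tau_*
\end{equation}
for $k\in\mathcal J=[k_0,\kappa_0/h]$ and $0\le\ell\le\ell_0$.

We first dispose of $\kappa\in[\kappa_0,\bar\kappa]$. There $P\to0$ and
$I\to1$ as $h,\ell\to0$. The limit of $T$ is as in Step~2 of
Appendix~\ref{app:law} with $\lambda_0=1$. So
$G\to\xi/((2-\kappa)(1+\xi))>0$ uniformly. After shrinking $\ell_0$, we have
$G>0$ on this range for all small $h$ and all $\ell\le\ell_0$.

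Shrink $\ell_0$ further so that
$\tau_*\ell_0<\frac35\min(\Lambda/k_0,\sigma\kappa_0/4)$. Then
\eqref{eq:cauchy} gives $G>0$ at both ends of $\mathcal J$. It also gives the
implication
\begin{equation}\label{eq:convex}
  G\ge0\ \Longrightarrow\ \tau_*\ell\le\tfrac53\Phi
  \ \Longrightarrow\ \ddot G\ge\tfrac13\Phi>0 .
\end{equation}
So $G$ has no interior local maximum at which $G\ge0$. It follows that
$\{k\in\mathcal J:G\le0\}$ is empty, a point, or an interval with $G<0$ in its
interior. A single point is a double zero, by \eqref{eq:convex}. The ends of a
proper interval are simple zeros. Otherwise \eqref{eq:convex} would make them
strict local minima, which is impossible next to negative values.

By \eqref{eq:cauchy}, $\min_{\mathcal J}G$ is continuous and strictly
decreasing in $\ell$, and it is positive at $\ell=0$. The function $\Phi$ has
minimum $\sqrt{\sigma\Lambda h}$, attained at
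$k^\circ=2\sqrt{\Lambda/(\sigma h)}$. For small $h$ we have
$k^\circ\in\mathcal J$ and $G(k^\circ)<0$ at $\ell=\ell_0$. So
$\min_{\mathcal J}G$ vanishes at exactly one $\ell_c\in(0,\ell_0)$. This
proves (i) to (iii).

At any zero, \eqref{eq:cauchy} gives
$\frac35\le\Phi/(\tau_*\ell)\le\frac53$. If $\ell\to0$, every zero therefore
tends to the corner, and \eqref{eq:expansion} gives
\begin{equation}\label{eq:balance}
  \Phi=\tau_*\ell\,(1+o(1))\quad\text{at every zero.}
\end{equation}
For fixed $\epsilon>0$ and $\tau_*\ell=(1+\epsilon)\sqrt{\sigma\Lambda h}$,
\eqref{eq:expansion} gives $G(k^\circ)<0$ for small $h$. Hence
$\tau_*\ell_c\le(1+o(1))\sqrt{\sigma\Lambda h}$. By \eqref{eq:balance} at
$k_c$, both $\tau_*\ell_c$ and $\Phi(k_c)$ are then asymptotic to $\min\Phi$.
This proves \eqref{eq:critical}. If $\ell\to0$ and $\ell/\sqrt h\to\infty$,
then $k_-<k^\circ<k_+$, and solving \eqref{eq:balance} on each side of
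$k^\circ$ gives the last claim. \qed

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}

Fix any $k_0$. All estimates are uniform over $0<k\le k_0$. In the original
model the sampled state $(v,z)$ is a Gaussian autoregression. Its transition
matrix is $\mathrm{Id}+h\mathsf A_k+O(h^2)$, where
\[
  \mathsf A_k=\begin{pmatrix}-k&1\\-c&-\gamma\end{pmatrix}.
\]
Its input vector is $(h,0)^{\top}+O(h^2)$, and its total noise covariance is
$\diag(0,2\gamma h)+O(h^2)$. The matrix $\mathsf A_k$ has negative trace and
positive determinant on the compact interval $[0,k_0]$. So for small $h$ the
$j$th power of the transition matrix decays exponentially in $jh$, and it
converges to $e^{\tau\mathsf A_k}$ as $jh\to\tau$. The stationary covariance
converges to the solution $\Pi_k$ of
\[
  \mathsf A_k\Pi_k+\Pi_k\mathsf A_k^{\top}+\diag(0,2\gamma)=0 ,
\]
which is positive definite by controllability.

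The proof of Proposition~\ref{prop:update} used only stationarity, causality,
linearity and $g_1\ne0$, so it applies here. As the loop is Gaussian,
\[
  I=\Bigl(1-\sum_j\pi_j\,x_j^2/x_0^2\Bigr)^{-1}\ge1 .
\]

(a) We have $1-x_j/x_0=\E(v_j-v_0)^2/(2\E v_0^2)=O(j^2h^2)$ and
$g_j/\kappa=1+O(jh)$. At fixed $\lambda$ this gives
$1/I=\rho h/(1-\lambda)+O(h^2)$ and $T=\kappa(1+O(h))/(1-\lambda)$. Therefore
\[
  G=1-\frac{k+q/k}{\rho}\,(1+O(h)).
\]
The minimum of $k+q/k$ is $2\sqrt q$. If $\rho^2<4q$, then $G<0$ on $(0,k_0]$
for small $h$. By Theorem~\ref{thm:law}, $\hat g$ is then negative on
$(0,\keq)$ and positive on $(\keq,\bar\kappa/h]$. If $\rho^2>4q$, then $G$
changes sign near each root of $k^2-\rho k+q$.

(b) Uniformly in $\ell\in[0,\ell_0]$,
\[
  \frac Tk\to\int_0^\infty e^{-(\rho+\ell)\tau}\,
  (e^{\tau\mathsf A_k})_{11}\,
  \frac{(e^{\tau\mathsf A_k}\Pi_k)_{11}}{(\Pi_k)_{11}}\,\dd\tau .
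\]
The limit is continuous on $[0,k_0]\times[0,\ell_0]$. At $k=0$, the $(1,1)$
entry of the equation for $\Pi_0$ gives $(\Pi_0)_{12}=0$. The integrand is
then a weighted square, so the integral is positive. Thus $T/k$ is bounded
below by a positive constant for all small $k$ and $h$. It follows that
$G\le1-(q/k)(T/k)<0$ for small $k$. Appendix~\ref{app:fold} showed that
$G(k_0)>0$. Since $G$ is real analytic in $k$, it crosses from negative to
positive at an isolated zero in between. \qed

\section{Assumptions ledger}\label{app:assumptions}

The standing assumptions are those of \S\ref{sec:model}. Each statement below
is proved above.

\begin{center}\small
\begin{tabular}{lll}
  \toprule
  statement & further assumptions & regime\\
  \midrule
  Lemma~\ref{lem:loop} & none & $|k|\to\infty$\\
  Proposition~\ref{prop:update} & none & exact, $k\ge k_1$\\
  Theorem~\ref{thm:law}, Corollary~\ref{cor:conj} & nondegenerate $\zeta$
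    & fixed $\lambda<1$, small $h$\\
  Theorem~\ref{thm:telegraph} & telegraph noise, $K=0$
    & fixed $\lambda<1$, small $h$\\
  Theorem~\ref{thm:horizon} & $S$ diagonal, $p_\ell>0$
    & fixed $\ell$, small $h$\\
  Theorem~\ref{thm:fold} & nondegenerate, $\bar\gamma$ finite,
    $\Lambda,\tau_*>0$ & $0\le\ell\le\ell_0$, small $h$\\
  Proposition~\ref{prop:low} & original model & small $h$\\
  \bottomrule
\end{tabular}
\end{center}

\end{document}
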